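# Quadratic Is Enough: An Elementary Proof of Wasserstein Robustness in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner may be tested on tasks chosen by an adversary. Zhang, Zhang and Liu (2026) state a bound on its worst-case risk over a Wasserstein ball of linear regression tasks, in terms of the radius $\rho$, the head dimension $m$ and the context length $N$. Their argument combines duality, Lipschitz estimates and two kinds of concentration. We prove the bound from a bias–variance identity, the triangle inequality and an elementary chi-square calculation. The result is also stronger: the term $\rho\sqrt{d/m}$ can be deleted, and $\rho^2/\sqrt N$ improves to $O(\rho^2/N^2)$. The theorem specifies its model as a ridge predictor, which differs from the optimum of a single attention layer. We therefore treat that optimum as well, and show that it obeys the bound exactly when the total head dimension is at least the input dimension.

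## 1 Introduction

In-context learning (ICL) is prediction from examples supplied in a prompt, with the model's weights held fixed. Linear regression is its standard theoretical test case [1, 9, 15]. In this setting, Zhang, Zhang and Liu [14] ask how much the risk can grow when an adversary moves the task distribution $\mathbb Q_0$ by at most $\rho$ in Wasserstein-2 distance. Their main result, Theorem 3.4, is

$$
\mathcal R_\rho\le \mathcal L_{\mathbb Q_0}+C_1\rho\sqrt{\frac dm}+C_2\frac{\rho^2}{\sqrt N}+O\!\left(\frac1N\right).\tag{1}
$$

Here $C_1=\sqrt2\,\bar K\ge0$ is independent of $\rho,m,N$, and $C_2=1/2$. The theorem also estimates the nominal risk:

$$
\mathcal L_{\mathbb Q_0}=O\!\left(\frac{\sigma^2}{N}+\frac{\lambda^2\|\beta_*\|^2}{N^2}\right).\tag{2}
$$

**This work.** We give a short, self-contained proof of (1) and (2). It rests on two observations.

- **The adversary affects only the bias.** The variance of the predictor is the same for every task, and its squared bias on a task $\beta$ is $O(\|\beta\|^2/N^2)$.
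- **A short transport cannot lengthen $\beta$ much.** The root mean square of $\|\beta\|$ grows by at most $\rho$ within the ball.

Both facts are classical. Our contribution is to show that they suffice. Earlier work is discussed in Appendix B.

## 2 Problem Formulation: ICL under Task Shift

### 2.1 Tasks and Prompts

A task is a vector $\beta\in\mathbb R^d$. Its prompt consists of a matrix $X\in\mathbb R^{N\times d}$ with independent standard Gaussian entries, labels $y=X\beta+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I_N)$, and a query $x\sim\mathcal N(0,I_d)$. The variables $\beta,X,\epsilon,x$ are independent.

Pretraining tasks follow $\mathbb P=\mathcal N(0,\sigma_\beta^2I_d)$, and nominal test tasks follow $\mathbb Q_0=\mathcal N(\beta_*,\Sigma_0)$. We take $\sigma,\sigma_\beta>0$ and write

$$
\lambda=\sigma^2/\sigma_\beta^2,\qquad M^2=\mathbb E_{\mathbb Q_0}\|\beta\|^2=\|\beta_*\|^2+\operatorname{tr}\Sigma_0 .
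$$

### 2.2 Worst-case Meta-Risk

For a predictor $f$, define

$$
\mathcal L_{\mathbb Q}=\mathbb E_{\beta\sim\mathbb Q}\,\mathbb E\big(f(X,y,x)-x^\top\beta\big)^2,
\qquad
\mathcal R_\rho=\sup_{\mathcal W_2(\mathbb Q,\mathbb Q_0)\le\rho}\mathcal L_{\mathbb Q}.
$$

The distance $\mathcal W_2(\mathbb Q,\mathbb Q_0)$ is the infimum of $(\mathbb E\|\beta-\beta_0\|^2)^{1/2}$ over couplings of $\beta\sim\mathbb Q$ and $\beta_0\sim\mathbb Q_0$. The supremum includes non-Gaussian $\mathbb Q$.

Scoring against a noisy test label adds $\sigma^2$ to every risk. This leaves (1) unchanged, while (2) necessarily refers to the risk above that floor.

The risks just defined are deterministic, but [14] states (1) with high probability. To cover that reading too, we write $\mathcal L^X_{\mathbb Q}$ for the risk conditional on $X$, and $\mathcal R^X_\rho$ for its supremum over the ball.

### 2.3 The Model

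The theorem in [14] is stated for the predictor displayed in Lemma 3.1 of that paper:

$$
f(X,y,x)=x^\top\hat\beta,\qquad \hat\beta=AX^\top y,\qquad A=(S+\lambda I_d)^{-1},\qquad S=X^\top X.\tag{3}
$$

We take (3) as the definition of the model. We never use the lemma's assertion that training an attention layer produces it. The trained layer is analyzed from scratch in Proposition 3.4.

## 3 Theoretical Analysis: Robustness from Second Moments

### 3.1 Preliminaries and Lemmas

The design enters through a single scalar.

**Lemma 3.1 (Inverse Trace).** *Let $N\ge2d+6$, $T=\operatorname{tr}S^{-1}$ and $\tau=4d/N$. Then*

$$
\mathbb ET^2\le\tau^2,\qquad \Pr(T>\tau)\le d\,(e/4)^{N/8}.
$$

*Proof.* Almost surely $X$ has full column rank. By the Schur complement formula, $(S^{-1})_{jj}=1/U_j$, where $U_j$ is the squared distance from column $j$ of $X$ to the span of the other columns. Conditioning on those columns shows that $U_j\sim\chi^2_k$ with $k=N-d+1\ge N/2+4$. Cauchy–Schwarz gives

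$$
\mathbb ET^2\le d\sum_j\mathbb EU_j^{-2}=\frac{d^2}{(k-2)(k-4)}\le\tau^2 .
$$

If $T>\tau$, then some $U_j<N/4$. By Markov's inequality, each of these $d$ events has probability at most $e^{N/8}\,\mathbb Ee^{-U_j/2}=e^{N/8}2^{-k/2}\le(e/4)^{N/8}$. $\square$

### 3.2 Main Theorem: A Second-Moment Bound on the Meta-Risk

**Preview.** Part (a) below contains (1), part (b) is (2) with explicit constants, and part (c) is the high-probability form of both.

**Theorem 3.2 (Worst-case and Nominal Risk).** *Consider the model (3), and put $\kappa=\max\{2d+6,\,4d\lambda\}$.*

*(a) For every $N\ge1$ and $\rho\ge0$,*

$$
\mathcal R_\rho\le\mathcal L_{\mathbb Q_0}+\frac{\kappa^2(M+\rho)^2}{N^2}.\tag{4}
$$

*Consequently (1) holds for all $\rho$, all $m$ and any $C_1\ge0$, with remainder $2\kappa^2M^2/N^2$. One may take $C_2=1/2$ for $N\ge(2\kappa)^{4/3}$, and $C_2=2\kappa^2$ for all $N\ge1$.*

*(b) For $N\ge\kappa$,*

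$$
\mathcal L_{\mathbb Q_0}\le 4d\Big(1+\frac{\operatorname{tr}\Sigma_0}{\sigma_\beta^2}\Big)\frac{\sigma^2}{N}+16d^2\,\frac{\lambda^2\|\beta_*\|^2}{N^2}.
$$

*(c) For $N\ge\kappa$, with probability at least $1-d(e/4)^{N/8}$ over $X$, parts (a) and (b) hold for $\mathcal R^X_\rho$ and $\mathcal L^X_{\mathbb Q_0}$, simultaneously for all $\rho$.*

Since $C_1=0$ is allowed, the theorem covers every value of $\bar K$. The condition on $N$ attached to $C_2=1/2$ makes explicit the large-$N$ assumption in [14, Lemma 3.3]. Section 3.3 shows that some such condition is necessary.

*Proof sketch.* The bias of $\hat\beta$ is $-\lambda A\beta$, and its variance does not involve $\beta$. Throughout the ball, $\mathbb E\|\beta\|^2\le(M+\rho)^2$. Finally $\|A\|\le T$, which is $O(1/N)$ by Lemma 3.1. Appendix A.1 writes out these three steps in full. $\square$

### 3.3 Corollaries: The Exact Risk and the Role of Capacity

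**Corollary 3.3 (Exact Worst-case Risk).** *For the model (3), let $a_N=\lambda^2\,\mathbb E\operatorname{tr}(A^2)/d>0$. For all $N\ge1$ and $\rho\ge0$,*

$$
\mathcal R_\rho=\mathcal L_{\mathbb Q_0}+a_N(2M\rho+\rho^2),\qquad a_N\ge1-N/d .
$$

*Interpretation.* For $d=20$ and $N=10$ we have $a_N\ge1/2>1/(2\sqrt N)$. Then (1) with $C_2=1/2$ fails for large $\rho$, for any $C_1$ and any remainder independent of $\rho$. This is why that constant requires a lower bound on $N$.

The formula also gives the largest radius that raises the risk by at most $\delta$, namely $\sqrt{M^2+\delta/a_N}-M$. It does not involve $m$. So although (1) is true for this model, the law $\rho_{\max}\propto\sqrt m$ drawn from it in [14] is not.

Capacity does matter for an actual attention layer. Let $x_i^\top$ be the rows of $X$, and form tokens $z_i=(x_i,y_i)$ and $z=(x,0)$. One layer of linear self-attention with $H$ heads of dimension $m$ predicts

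$$
f_\theta=\sum_{h=1}^H(W_h^Qz)^\top W_h^K\,G\,p_h,\qquad G=\sum_{i=1}^Nz_iz_i^\top.\tag{5}
$$

Here $W_h^Q,W_h^K\in\mathbb R^{m\times(d+1)}$, and $p_h\in\mathbb R^{d+1}$ absorbs the value map, the readout and any normalization.

**Proposition 3.4 (The Trained Attention Layer).** *Let $\theta^*$ be any global minimizer of $\mathcal L_{\mathbb P}$ over the class (5), and put $c=d+1+\lambda$.*

*(a) If $Hm\ge d$, then $f_{\theta^*}=x^\top X^\top y/(N+c)$. For all $N\ge1$ and $\rho\ge0$,*

$$
\mathcal R_\rho\le\mathcal L_{\mathbb Q_0}+\frac{c(M+\rho)^2}{N},\qquad \mathcal L_{\mathbb Q_0}\le\frac{d\sigma^2+cM^2}{N}.
$$

*Thus (1) holds for any $C_1\ge0$, with remainder $2cM^2/N$. One may take $C_2=1/2$ for $N\ge16c^2$, and $C_2=2c$ for all $N$.*

*(b) If $Hm<d$, then $\mathcal R_\rho\ge\rho^2$ for all $N$ and $\rho$. Thus (1) fails for large $\rho$ whenever $N>C_2^2$.*

*Interpretation.* For the trained layer, capacity acts as a threshold: the bound requires $Hm\ge d$, and further width changes nothing. The nominal risk is still $O(1/N)$. The finer dependence on $\beta_*$ in (2) is special to the ridge model, as equation (10) shows.

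### 3.4 Comparison with the Duality Argument

The only earlier argument for (1) that we know is the one in [14]. The two proofs use the following tools.

| Purpose | Argument in [14] | Present proof |
|---|---|---|
| Supremum over the ball | Wasserstein duality and optimization of a multiplier | Triangle inequality |
| Dependence on the task | Jacobian and Lipschitz bounds, with an assumed $\sqrt{d/m}$ scaling | Bias–variance identity |
| Fluctuation of the loss | Gaussian concentration | Not needed |
| Random design | Concentration of extreme singular values | A scalar chi-square calculation |
| Nominal risk | Quoted ridge estimates | The same identity |

The Lipschitz step has to be replaced in any case. The loss on task $\beta$ is $a_N\|\beta\|^2$ plus a constant (Appendix A.2), so the uniform gradient bound through which [14] introduces $\bar K$ does not exist.

## 4 Discussion

### 4.1 What the Proof Uses

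Theorem 3.2 uses nothing about $\mathbb Q_0$ beyond its mean and covariance. It therefore holds for every nominal distribution with a finite second moment, including discrete and heavy-tailed ones. The noise need only be centered, have covariance $\sigma^2I_N$, and be independent of the other variables.

### 4.2 Limitations

The argument needs squared loss and a predictor that is linear in the labels. It does not address softmax attention, deep networks or shifts in the input distribution. We have not optimized the dependence of the constants on $d$.

## 5 Conclusion

The bound of [14] holds because the adversary can act only on a small quadratic bias. This gives a three-step proof, a faster rate in $N$, and the exact worst-case risk.

## Appendix A Proofs and Technical Details

### A.1 Complete Proof of Theorem 3.2

**Step 1: Separating bias from variance.** By (3), $\hat\beta-\beta=-\lambda A\beta+AX^\top\epsilon$. The query is isotropic and the noise is centered, so

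$$
\mathcal L^X_{\mathbb Q}=\lambda^2\,\mathbb E_{\mathbb Q}\|A\beta\|^2+\sigma^2\operatorname{tr}(A^2S).\tag{6}
$$

The last term does not depend on $\mathbb Q$.

**Step 2: Bounding the adversary.** Let $\mathcal W_2(\mathbb Q,\mathbb Q_0)\le\rho$. For any coupling, the triangle inequality in $L^2$ gives $(\mathbb E\|\beta\|^2)^{1/2}\le M+(\mathbb E\|\beta-\beta_0\|^2)^{1/2}$. Taking the infimum over couplings,

$$
\mathbb E_{\mathbb Q}\|\beta\|^2\le(M+\rho)^2.\tag{7}
$$

With $\|A\|$ the operator norm, (6) and (7) give

$$
\mathcal L^X_{\mathbb Q}\le\mathcal L^X_{\mathbb Q_0}+\lambda^2\|A\|^2(M+\rho)^2.\tag{8}
$$

**Step 3: Bounding the coefficient.** If $N<\kappa$, then $\lambda\|A\|\le1\le\kappa/N$, and averaging (8) over $X$ proves (4).

Now let $N\ge\kappa$. Each eigenvalue $s>0$ of $S$ satisfies $1/(s+\lambda)\le1/s$ and $s/(s+\lambda)^2\le1/s$. Hence $\|A\|\le T$ and $\operatorname{tr}(A^2S)\le T$. By (8) and (6),

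$$
\mathcal L^X_{\mathbb Q}\le\mathcal L^X_{\mathbb Q_0}+\lambda^2T^2(M+\rho)^2,
\qquad
\mathcal L^X_{\mathbb Q_0}\le\sigma^2T+\lambda^2T^2M^2 .
$$

Average over $X$, using $(\mathbb ET)^2\le\mathbb ET^2\le\tau^2$ from Lemma 3.1, and then take the supremum over $\mathbb Q$:

$$
\mathcal R_\rho\le\mathcal L_{\mathbb Q_0}+\lambda^2\tau^2(M+\rho)^2,
\qquad
\mathcal L_{\mathbb Q_0}\le\sigma^2\tau+\lambda^2\tau^2\big(\|\beta_*\|^2+\operatorname{tr}\Sigma_0\big).\tag{9}
$$

**Reading off the theorem.** We have $\lambda\tau\le\kappa/N\le1$, so the first bound in (9) gives (4). To obtain (1), use $(M+\rho)^2\le2M^2+2\rho^2$. The resulting coefficient $2\kappa^2/N^2$ of $\rho^2$ is always at most $2\kappa^2/\sqrt N$, and it is at most $1/(2\sqrt N)$ when $N\ge(2\kappa)^{4/3}$. This proves (a).

The second bound in (9) gives (b), since $\lambda^2\tau^2\operatorname{tr}\Sigma_0\le\lambda\tau\operatorname{tr}\Sigma_0=\sigma^2\tau\operatorname{tr}\Sigma_0/\sigma_\beta^2$.

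On the event $T\le\tau$, (9) holds for the conditional risks without averaging. Lemma 3.1 then gives (c). $\square$

### A.2 Proof of Corollary 3.3

The law of $S$ is invariant under orthogonal conjugation, so $\lambda^2\mathbb EA^2=a_NI_d$. Averaging (6) gives $\mathcal L_{\mathbb Q}=a_N\mathbb E_{\mathbb Q}\|\beta\|^2+\sigma^2\mathbb E\operatorname{tr}(A^2S)$.

Equality in (7) is attained within the ball by the law of $(1+\rho/M)\beta_0$, where $\beta_0\sim\mathbb Q_0$. If $M=0$, use a point mass at distance $\rho$ from the origin. This proves the formula.

For $N<d$, the matrix $S$ has at least $d-N$ zero eigenvalues. Each contributes $1$ to $\lambda^2\operatorname{tr}A^2$, so $a_N\ge1-N/d$. For $N\ge d$ this inequality is trivial. $\square$

### A.3 Proof of Proposition 3.4

**Step 1: Removing the even part.** Put $u=X^\top y$. The diagonal blocks $S$ and $\|y\|^2$ of $G$ are even in $y$, and its off-diagonal blocks are $u$ and $u^\top$. Hence

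$$
f_\theta=x^\top\Gamma u+g(X,y,x),
$$

where $g$ is a polynomial that is even in $y$. Each head sees $x$ through $m$ linear forms, so $\operatorname{rank}\Gamma\le Hm$.

Conversely, every $\Gamma$ of rank at most $Hm$ occurs with $g=0$. Write $\Gamma=\sum_hB_h^\top D_h$ with $B_h,D_h\in\mathbb R^{m\times d}$, and take $W_h^Q=(B_h,0)$, $W_h^K=(D_h,0)$ and $p_h=(0,\dots,0,1)^\top$.

Under $\mathbb P$, the map $(\beta,\epsilon)\mapsto(-\beta,-\epsilon)$ preserves the joint law. It fixes $g$ and negates $x^\top(\Gamma u-\beta)$. The cross term therefore vanishes, and

$$
\mathcal L_{\mathbb P}=\mathbb E\|\Gamma u-\beta\|^2+\mathbb Eg^2 .
$$

So a minimizer has $g=0$ almost surely. The prompt has a positive density and $g$ is continuous, so $g$ vanishes identically.

**Step 2: The case $Hm\ge d$.** For fixed $\beta$, the Gaussian fourth-moment formula gives $\mathbb E[y_i^2x_ix_i^\top]=2\beta\beta^\top+(\|\beta\|^2+\sigma^2)I_d$. Since $u=\sum_iy_ix_i$,

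$$
\mathbb E[u\mid\beta]=N\beta,\qquad
\mathbb E[uu^\top\mid\beta]=N(N+1)\beta\beta^\top+N(\|\beta\|^2+\sigma^2)I_d .
$$

Averaging over $\mathbb P$ yields

$$
\mathbb E\|\Gamma u-\beta\|^2=\sigma_\beta^2\big(N(N+c)\|\Gamma\|_F^2-2N\operatorname{tr}\Gamma+d\big).
$$

The unique minimizer is $\Gamma=I_d/(N+c)$, which is attainable because $Hm\ge d$. For this $\Gamma$, the same conditional moments give

$$
\mathcal L_{\mathbb Q}=\frac{c^2+N(d+1)}{(N+c)^2}\,\mathbb E_{\mathbb Q}\|\beta\|^2+\frac{Nd\sigma^2}{(N+c)^2}.\tag{10}
$$

As $d+1\le c$, the first coefficient is at most $c/N$. Together with (7), this gives both bounds in (a). The form (1) follows from $(M+\rho)^2\le2M^2+2\rho^2$, noting that $2c/N\le1/(2\sqrt N)$ for $N\ge16c^2$.

**Step 3: The case $Hm<d$.** There is a unit vector $v$ with $v^\top\Gamma=0$. Choose its sign so that $v^\top\beta_*\ge0$. For every task, $\|\Gamma u-\beta\|^2\ge(v^\top\beta)^2$. The translate of $\mathbb Q_0$ by $\rho v$ lies in the ball, and its risk is at least $(v^\top\beta_*+\rho)^2\ge\rho^2$. $\square$

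## Appendix B Related Work

This note draws on three subjects: task shift in ICL, classical regression and transport estimates, and the optima of linear attention.

The problem and the statements (1) and (2) are due to Zhang, Zhang and Liu [14]. The closest calculation in the ICL literature is by Kwon et al. [7], who compute the test risk of trained linear attention under a prescribed Gaussian task shift. Ma, Wang and Samworth [10] study shifts of bounded $\chi^2$-divergence. Liu et al. [8] give Wasserstein transfer bounds for Lipschitz predictors on compact domains.

The decomposition (6) goes back to Hoerl and Kennard [5], and rotational invariance is a standard way to analyze ridge regression with Gaussian design [4]. The chi-square identity in Lemma 3.1 is textbook Wishart theory [11, §3.2]. Breiman and Freedman [3] used such inverse moments to compute the prediction risk of least squares. The form $(M+\rho)^2$ is the one behind the link between Wasserstein robustness and square-root regression [2]. General quadratic losses and affine estimators over Wasserstein balls are treated in [6, 12].

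For one full-rank head, the optimality of a single gradient step was proved in [1, 9, 15]. The parity idea in Appendix A.3 appears in Mahankali, Hashimoto and Ma [9], who also observe that one layer cannot represent ridge regression. Rank-limited attention is studied in [13, 16], and the expressivity condition $Hm\ge d$ appears in [16]. Proposition 3.4 rederives what it needs from this line of work and applies it to (1).
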